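\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{paralist}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\fin}{\operatorname{fin}}
\newcommand{\low}{\operatorname{low}}
\renewcommand{\algorithmiccomment}[1]{\hfill\textit{#1}}

\title{Transpose-Free Graph Search with Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The looped transformer of Back de Luca and Fountoulakis reads a graph through two kinds of attention heads, one multiplied by the adjacency matrix and one by its transpose. We ask whether a network with only one kind can search a directed graph in the direction that it cannot read. At constant width, reproducing a single transposed read takes a number of loops linear in the number of nodes $n$, so a direct simulation of Dijkstra's algorithm takes quadratically many. We show that $O(n\log n)$ loops suffice. One constant-width network that sees only incoming edges computes the exact output of Dijkstra's algorithm on every directed graph with positive real weights. It is always correct, and the loop bound holds with high probability when the nodes are presented in random order. The bound is optimal up to its logarithmic factor. We obtain the same upper bound for Breadth-First Search and, without randomness, for Depth-First Search. The underlying algorithm also applies outside neural networks: from successor lists alone, it computes the distances from all nodes to a target in near-linear time with $O(n)$ words of memory.
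\end{abstract}

\section{Introduction}

\citet{bf24} showed that looped transformers of constant width can simulate Dijkstra's algorithm, Breadth-First Search (BFS), Depth-First Search (DFS), and Kosaraju's algorithm for strongly connected components (SCC). The width stays constant because the graph is kept outside the token matrix, and special attention heads are multiplied by the adjacency matrix $A$. The architecture has a second family of heads for $A^\top$, and the construction for Kosaraju's algorithm uses both.

In this work, we ask how much the second family contributes. One kind of head lists the edges that enter a node, and the other lists the edges that leave it. A network that can list only incoming edges finds the distances \emph{to} a node $s$ by ordinary Dijkstra. Can it also find the distances \emph{from} $s$? An ordinary program would first transpose the graph, but a constant-width network holds $O(n)$ numbers and has no room for a copy. It can assemble each list of outgoing edges from $n$ lists of incoming edges, or it can run $n$ sweeps of Bellman--Ford. Either method takes on the order of $n^2$ reads.

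We show that reading each list $O(\log n)$ times is enough. The network searches backward from each node in turn and keeps one lower bound per node between searches. A node is explored again only when its bound sets a new record, and in a random order records are rare.

\vspace{1em}
\textbf{Our contributions:}
\begin{compactenum}
\item We construct constant-width looped transformers without transposed heads that return the exact outputs of Dijkstra's algorithm and BFS in $O(n\log n)$ loops, with high probability over the order of the nodes (Theorems~\ref{thm:dijkstra} and~\ref{thm:bfs}). The bound does not depend on the weights, the density or the diameter.
\item We compute a depth-first forest in $O(n\log n)$ loops for every order of the nodes (Theorem~\ref{thm:dfs}). Since SCC needs only one direction \citep{tarjan72}, all four problems of \citet{bf24} are solved in nearly linearly many loops with one kind of head.
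\item We show that these bounds for Dijkstra, BFS and DFS are optimal up to logarithmic factors (Theorem~\ref{thm:lower}).
\item As a consequence, the distances to a target in a graph with $m$ edges can be computed from read-only successor lists in expected time $O((m+n\log n)\log n)$ with $O(n)$ words of memory (Corollary~\ref{cor:ram}).
\end{compactenum}

\section{Related work}

\textbf{Transformers:} Looped transformers were developed as programmable computers by \citet{giannou23}, and our translation of programs into layers follows their approach and that of \citet{bf24}. The constructions in the latter paper take $\Theta(n^2)$ loops and read the edges in the direction of the search. Later constructions use fewer steps but hold much more of the problem in their tokens. \citet{merrill25} decide reachability in logarithmically many loops with $n^3$ padding tokens. \citet{dutta26} run Dijkstra's algorithm in $n-1$ chain-of-thought steps with tokens that carry the whole distance vector. The direction of access is no obstacle in those models.

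\textbf{One-sided access:} Algorithms that may multiply by $A$ but not by $A^\top$ are studied by \citet{sun19}, \citet{boulle24}, \citet{derezinski26} and \citet{chen26}. Our lower bound is an elementary argument of the kind used there. These works do not restrict memory, so $n$ products reveal the whole matrix and our question does not arise. Work on small-memory graph search usually assumes access in the direction of the search, or in both directions \citep{hagerup18}. A streaming algorithm with $p$ passes can be run with $pn$ reads of incoming lists. However, all streaming algorithms that we know for exact distances in near-linear memory make polynomially many passes. Polylogarithmic bounds are known for approximate distances in undirected graphs \citep{assadi25}. We know of no earlier bound of the form $n^{1+o(1)}$ on the number of reads, even for BFS.

\textbf{Techniques:} The update of lower bounds in our algorithm is the $P-g$ caching of \citet{holte96}, also known as Adaptive A* \citep{koenig05}. Stopping at nodes of known distance is the optimal-path caching of \citet{holte96}, and the bounds have the form of the landmark bounds of \citet{goldberg05}. Counting records in a random order is the idea behind the least-element lists of \citet{cohen97}. There, the quantity that prunes a search is the distance from its starting node. Here it also involves the distance that the search is trying to find. Our contribution is to show that the record argument still applies, and to add a step that makes every record strict, so that ties cannot cause repeated work. For DFS we use the cycle separators of \citet{kao88} and the recursive scheme of \citet{aak90}, arranged so that only incoming edges are read.

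\section{Preliminaries}
\label{sec:prelim}

Let $G$ be a directed graph on $V=\{1,\dots,n\}$, with $n\ge2$, no self-loops, and a source $s$. The entry $A_{uv}>0$ is the weight of the edge from $u$ to $v$, and $A_{uv}=0$ if there is no such edge. Thus column $v$ of $A$ lists the edges that enter $v$. The graph is unweighted if all weights equal $1$. We write $G^\top$ for the reversed graph and $G[U]$ for the subgraph induced by $U$. The parameter $\Omega$ is any integer with $\Omega\ge n\max(1,\max_{u,v}A_{uv})$. The matrix $\tilde A$ is $A$ with an extra zero row and column, both of index $0$.

The \emph{output of Dijkstra's algorithm} \citep{dijkstra59} consists of the array \texttt{dists} of distances from $s$ and the array \texttt{prev} of predecessors. Ties in the choice of the next node go to the smallest index, and a predecessor changes only on a strict improvement. The \emph{output of BFS} is its array \texttt{prev} when neighbors are queued by increasing index. The source and the unreachable nodes are their own predecessors, and unreachable nodes have distance $\Omega$.

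Traversing an ordered forest from left to right gives each node $v$ a discovery time $\disc(v)$ and a finishing time $\fin(v)$.

\begin{definition}[Depth-first forest]
\label{def:dfs}
A depth-first forest of $G$ is an ordered spanning forest with first root $s$, in which every parent has an edge of $G$ to each of its children, and in which $\disc(y)<\fin(x)$ for every edge $(x,y)$ of $G$.
\end{definition}

These are exactly the forests that DFS produces for some ordering of the roots and adjacency lists. Indeed, DFS finishes a node only after discovering its out-neighbors. Conversely, listing the children of each node first makes DFS reproduce a given depth-first forest.

\section{The Architecture}

We use the architecture of \citet{bf24}. Its state is a matrix $X\in\R^{(n+1)\times d}$, where $d$ is the width. For $M\in\{I,\tilde A,\tilde A^\top\}$, an attention head computes
\begin{equation}
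\label{eq:head}
\psi(X,M)=M\,\sigma\!\left(XW_QW_K^\top X^\top\right)XW_V ,
\end{equation}
where the hardmax $\sigma$ spreads the weight of each row evenly over its largest entries. A head with $M\neq I$ is a \emph{graph head}. A layer computes
\begin{equation}
\label{eq:layer}
f(X,\tilde A)=f_{\rm mlp}\Big(X+\sum_i\psi^{(i)}(X,M_i)\Big).
\end{equation}
Here $f_{\rm mlp}$ adds to each row the output of a multilayer perceptron (MLP) with $d\times d$ weight matrices and the ReLU activation $\phi$. A looped transformer $h_T$ is a fixed stack of layers. It is applied repeatedly until a termination flag in row $0$ equals $1$, and each application is one \emph{loop}. The initial matrix $X$ holds no edges, and the output is read from designated columns of the final matrix.

\begin{definition}[Transpose-free]
A looped transformer is transpose-free if none of its heads uses $\tilde A^\top$.
\end{definition}

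\subsection{Discussion on the two graph heads}

Multiplying the indicator of $v$ by $\tilde A$ returns the edges entering $v$, and multiplying it by $\tilde A^\top$ returns the edges leaving $v$. The search algorithms of \citet{bf24} need the second operation. Which head provides it is a matter of convention, and we have fixed the convention under which the remaining head is the unhelpful one. Exchanging $A$ and $A^\top$ gives the mirror statements. Our results therefore say that either head alone supports search in both directions.

Precision matters here. With very long numbers, each row of $X$ could store an entire adjacency list. Our constructions use no such packing: for integer weights, all entries of $X$ between loops are integers of magnitude $O(\Omega)$.

\section{Simulation Details}
\label{sec:details}

We describe the input and the subroutines from which the networks are built. Each head has a one-dimensional query, key and value, and each subroutine writes into a scratch column that was zero. An MLP can add any expression $\phi(XW)W'$ to $X$ by using identity matrices in its middle layers. Since $y=\phi(y)-\phi(-y)$, it can also form linear combinations of columns and erase columns. We write $[\,\cdot\,]$ for the entrywise indicator of a condition.

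\subsection{Input matrix}

The initial matrix contains the all-ones column, the indicator $b$ of row $0$, the column $\Omega b$, the index column $\mathrm{id}=(0,1,\dots,n)$, and two constant columns holding $s$ and $\Omega$. It also contains a column $\pi$ that assigns the ranks $1,\dots,n$ to the nodes and $0$ to row $0$. The other columns are variables, a program counter and scratch space. The ranks are the only source of randomness. One may instead take $\pi=\mathrm{id}$ and number the nodes at random.

\subsection{Sign test and masking}
\label{sec:sign}

For a column $z$, use a head with query $z_i$, key $b_j$ and value $b_j$. Row $i$ attends to row $0$ if $z_i>0$, to all rows if $z_i=0$, and to rows $1,\dots,n$ if $z_i<0$. Its output $a_i$ is $1$, $1/(n+1)$ or $0$, respectively. Hence $\phi(2a-1)=[z>0]$.

For a Boolean column $\gamma$, a head with query $1-2\gamma_i$, key $b_j$ and value $\Omega b_j$ returns $\omega=\Omega(1-\gamma)$. If $|y_i|\le c\Omega$ for all $i$, then
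\begin{equation}
\label{eq:mask}
\phi(y_i-c\,\omega_i)-\phi(-y_i-c\,\omega_i)=\gamma_i y_i .
\end{equation}
This is the conditional selection of \citet{bf24}, with $\Omega$ taken from the input.

\subsection{Minimum}

A head with query $1$, key $-y_j$ and value $y_j$ writes $\min_j y_j$ into every row. Ties are harmless because the tied rows carry the same value.

\subsection{Read column from $A$}

For a Boolean column $\gamma$, use a head with $M=\tilde A$, query $2\gamma_i-1$, key $\gamma_j$ and value $\gamma_j$. Row $i$ attends exactly to the rows $j$ with $\gamma_j=\gamma_i$. The attention matrix therefore maps $\gamma$ to itself, and the head returns $\tilde A\gamma$. Taking $\gamma=[\mathrm{id}=v]$ gives column $v$. We call this \emph{reading} $v$.

\section{Theoretical analysis}

Each upper bound below is achieved by one network whose weights are integers independent of the graph and its size. We give overviews here and complete proofs in \Cref{sec:proofs}.

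\subsection{Results on transpose-free graph search}

\begin{theorem}
\label{thm:dijkstra}
There is a transpose-free looped transformer of the form \eqref{eq:layer}, with $O(1)$ layers, one head per layer and width $O(1)$, that returns the output of Dijkstra's algorithm on every directed graph with positive real weights, for every $\pi$. It always halts within $O(n^2)$ loops. For every graph and uniformly random $\pi$, it halts within $O(n\log n)$ loops, both in expectation and with probability at least $1-n^{-c}$ for any fixed $c>0$.
\end{theorem}

\emph{Proof Overview:} Let $\rho(u,v)$ be the distance from $u$ to $v$, and let $D(v)=\rho(s,v)$. By the triangle inequality, every node $t$ gives a lower bound
\begin{equation}
\label{eq:beta}
\beta_t(u):=D(t)-\rho(u,t)\le D(u).
\end{equation}
We keep a lower bound $\ell(u)$ for every node, and a set $S$ of settled nodes whose bounds are exact. The nodes $t$ are taken in the order $\pi$. A backward search from $t$, guided by $\ell$, finds $D(t)$ after reading exactly the unsettled nodes with $\ell(u)\le\beta_t(u)$. A second read of each such node either settles it or lifts its bound strictly above $\beta_t(u)$. It follows that $u$ is read in the search from $t$ only if $\beta_t(u)>\beta_{t'}(u)$ for every earlier $t'$. The numbers $\beta_t(u)$ depend only on the graph, so in a random order this happens at most $1+\ln n$ times in expectation.

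\begin{theorem}
\label{thm:bfs}
The statement of Theorem~\ref{thm:dijkstra} also holds for the output of BFS on unweighted directed graphs.
\end{theorem}

\begin{theorem}
\label{thm:dfs}
There is a transpose-free looped transformer of the form \eqref{eq:layer}, with $O(1)$ layers, one head per layer and width $O(1)$, that returns a depth-first forest and the strongly connected components of every directed graph within $O(n\log n)$ loops, for every $\pi$.
\end{theorem}

\emph{Proof Overview:} Once the BFS levels are known, one more read of each node recovers the order of the queue. For DFS, we use the fact that reversing a graph preserves its strongly connected components and the node sets of its cycles. Backward searches can therefore find a cycle whose removal halves a component. We grow the forest by paths that contain such cycles. Each path is attached to the earliest-finishing node with an edge into its component, and that node can be found from incoming edges. Every node takes part in $O(\log n)$ halvings.

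\medskip
Applied to $G^\top$, the algorithm behind Theorem~\ref{thm:dijkstra} computes the cost of reaching a goal from every state when only a successor function is available.

\begin{corollary}
\label{cor:ram}
Let a directed graph with $n$ nodes, $m$ edges and positive weights be given by read-only lists of outgoing edges. A randomized algorithm that is always correct computes the distances from all nodes to a given target in expected time $O((m+n\log n)\log n)$. It stores $O(n)$ indices and numbers, uses only addition, subtraction and comparison on the weights, and scans each list at most $3+2\ln n$ times in expectation.
\end{corollary}

\subsection{Lower bound}

A \emph{star} is a graph in which every edge leaves $s$. A single transposed read reveals a star completely.

\begin{theorem}
\label{thm:lower}
Consider a transpose-free looped transformer of width $d$ with $k\ge1$ graph heads in total, and fix $n$, $s$ and the initial matrix $X$.
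\begin{compactenum}[(i)]
\item If it returns the distances from $s$ on all stars with $n-1$ edges and weights in $(1,2)$, then it takes at least $(n-1)/(kd)$ loops on each of them, even with exact real arithmetic.
\item Suppose that the entries returned by its graph heads lie in a fixed set of at most $2^p$ numbers. If it returns the BFS output on all unweighted stars, or a depth-first forest on all of them, then it takes at least $(n-1)/(kdp)$ loops on one of them.
\end{compactenum}
\end{theorem}

\emph{Proof Overview:} On a star, the output of a graph head vanishes outside row $s$. Each loop thus reveals at most $kd$ linear measurements of the $n-1$ unknown weights.

\medskip
At constant width, one transposed read therefore costs linearly many loops. By Theorem~\ref{thm:dijkstra}, the result of all $n$ transposed reads of Dijkstra's algorithm costs only a factor $O(\log n)$ more. For BFS and DFS with $p=O(\log n)$, our upper and lower bounds differ by a factor $O(\log^2n)$.

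\section{Limitations}

Our networks compute the outputs of the classical algorithms, and they do not reproduce the intermediate steps. For Dijkstra's algorithm and BFS the outputs agree exactly, including ties. For DFS the output is a valid depth-first forest, which need not be the one obtained by scanning neighbors in index order. The $O(n\log n)$ bounds of Theorems~\ref{thm:dijkstra} and~\ref{thm:bfs} assume that $\pi$ is chosen independently of the graph. Finally, the constructions use exact hardmax attention, and we make no claim that training finds them.

\section{Conclusion and Future Work}

A constant-width looped transformer with one kind of graph head can search a directed graph in both directions in nearly linearly many loops, although it has no room for the transposed graph. Three questions remain open. Can the random order be replaced by a deterministic rule? Is the logarithmic factor for shortest paths necessary? Can the index-ordered depth-first forest be computed in nearly linearly many loops?

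\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(1990)]{aak90}
A.~Aggarwal, R.~J. Anderson, and M.-Y. Kao. Parallel depth-first search in general directed graphs. \emph{SIAM Journal on Computing}, 19(2), 1990.

\bibitem[Assadi et~al.(2025)]{assadi25}
S.~Assadi, G.~Hoppenworth, and J.~Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841, 2025.

\bibitem[Back de Luca and Fountoulakis(2024)]{bf24}
A.~Back de Luca and K.~Fountoulakis. Simulation of graph algorithms with looped transformers. In \emph{ICML}, 2024. arXiv:2402.01107.

\bibitem[Boull\'e et~al.(2024)]{boulle24}
N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend. Operator learning without the adjoint. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Chen et~al.(2026)]{chen26}
C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

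\bibitem[Cohen(1997)]{cohen97}
E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[Cormen et~al.(2022)]{clrs}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}. MIT Press, fourth edition, 2022.

\bibitem[Derezi\'nski et~al.(2026)]{derezinski26}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[Dijkstra(1959)]{dijkstra59}
E.~W. Dijkstra. A note on two problems in connexion with graphs. \emph{Numerische Mathematik}, 1, 1959.

\bibitem[Dutta et~al.(2026)]{dutta26}
D.~Dutta, A.~Chakrabarty, and S.~Das. Chain-of-thought shows the path to a tree: Realizing branching complexity. arXiv:2608.11716, 2026.

\bibitem[Fredman and Tarjan(1987)]{ft87}
M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{Journal of the ACM}, 34(3), 1987.

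\bibitem[Giannou et~al.(2023)]{giannou23}
A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D. Lee, and D.~Papailiopoulos. Looped transformers as programmable computers. In \emph{ICML}, 2023.

\bibitem[Goldberg and Harrelson(2005)]{goldberg05}
A.~V. Goldberg and C.~Harrelson. Computing the shortest path: A* search meets graph theory. In \emph{SODA}, 2005.

\bibitem[Hagerup(2018)]{hagerup18}
T.~Hagerup. Fast breadth-first search in still less space. arXiv:1812.10950, 2018.

\bibitem[Holte et~al.(1996)]{holte96}
R.~C. Holte, M.~B. Perez, R.~M. Zimmer, and A.~J. MacDonald. Hierarchical A*: Searching abstraction hierarchies efficiently. In \emph{AAAI}, 1996.

\bibitem[Kao(1988)]{kao88}
M.-Y. Kao. All graphs have cycle separators and planar directed depth-first search is in DNC. In \emph{Aegean Workshop on Computing}, 1988.

\bibitem[Koenig and Likhachev(2005)]{koenig05}
S.~Koenig and M.~Likhachev. Adaptive A*. In \emph{AAMAS}, 2005.

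\bibitem[Merrill and Sabharwal(2025)]{merrill25}
W.~Merrill and A.~Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. arXiv:2503.03961, 2025.

\bibitem[Sun et~al.(2019)]{sun19}
X.~Sun, D.~P. Woodruff, G.~Yang, and J.~Zhang. Querying a matrix through matrix-vector products. In \emph{ICALP}, 2019. arXiv:1906.05736.

\bibitem[Tarjan(1972)]{tarjan72}
R.~E. Tarjan. Depth-first search and linear graph algorithms. \emph{SIAM Journal on Computing}, 1(2), 1972.

\end{thebibliography}

\appendix

\section{Proofs of Theorems}
\label{sec:proofs}

\subsection{Preparations for the proofs}

A \emph{column program} is a finite list of instructions acting on finitely many registers, each of which is a vector indexed by $0,\dots,n$. A scalar is stored as a constant vector. Four registers start with the values $\mathrm{id}$, $\pi$, $s$ and $\Omega$, and the others start at zero. The instructions are the following:
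\begin{compactenum}[(a)]
\item set $x$ to an affine combination of registers with fixed integer coefficients;
\item set $x_i=y_i\,[z_i>0]$ for all $i$;
\item set $x$ to the scalar $\min_i y_i$;
\item set $x=\tilde A\,[z>0]$;
\item jump to a given instruction if the scalar $z$ is positive;
\item halt.
\end{compactenum}
We may assume that there is exactly one halting instruction. A program is \emph{bounded} if all register entries remain $O(\Omega)$ in absolute value on every input.

\begin{lemma}
\label{lem:compile}
Every bounded column program is executed, at one instruction per loop, by a transpose-free looped transformer with one head per layer. Its depth, width and integer weights depend only on the program.
\end{lemma}

\begin{proof}
Give each register a column. For each instruction $j$, add a constant Boolean column $\gamma_j$ that equals $1$ exactly when $j$ is the current instruction. The column of the halting instruction is the termination flag.

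One loop proceeds as follows. For every assignment $j$, whether current or not, use \Cref{sec:details} to write its right-hand side $r_j$ into a scratch column. These values are $O(\Omega)$, because the registers are bounded and the entries of $\tilde A[z>0]$ lie in $[0,\Omega]$. For every jump $j$, also compute its test $\tau_j=[z>0]$. Then use \eqref{eq:mask} to form $\gamma_j(r_j-x)$ for each assignment $j$ with target $x$, and add all these terms to their targets. Only the current instruction has an effect.

Next, form the new program counter in scratch space. An assignment $j$ contributes $\gamma_j$ to the counter of instruction $j+1$. A jump $j$ contributes $\phi(\gamma_j+\tau_j-1)$ to the counter of its destination and $\phi(\gamma_j-\tau_j)$ to that of $j+1$. Both terms vanish when $\gamma_j=0$. Replace the old counter by the new one and erase the scratch columns.

This uses a fixed number of heads and MLP updates. Give each its own layer, setting the unused part of that layer to zero, and add zero columns until the hidden units of every MLP fit in width $d$.
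\end{proof}

The following operations take $O(1)$ instructions each. Instructions (a) and (b) give entrywise comparison, Boolean connectives and conditional selection. Sets of nodes are Boolean registers. To minimize over a set, replace the entries outside it by a large fixed multiple of $\Omega$ and apply (c). This also tests emptiness and retrieves a single entry $x[v]$. Repeating it on the set of minimizers selects a node by any fixed number of keys, with the index as the last key. A single entry is written by selecting on $[\mathrm{id}=v]$, and a node is read by (d). We describe programs in terms of these operations. If $A$ is integral, so are all registers.

\subsection{Proof of Theorem~\ref{thm:dijkstra}}

\textbf{Implementation overview:} We analyze \Cref{alg:dist} for any weight function $w:V\times V\to(0,\infty]$ such that $w(s,v)<\infty$ for all $v\ne s$. In this analysis, $\rho$, $D$ and $\beta_t$ refer to $w$, and $\beta_t(u)=-\infty$ if $u$ cannot reach $t$.

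The network uses $w(u,v)=A_{uv}$ when $A_{uv}>0$ and $w(u,v)=\Omega$ otherwise. Every simple path of $G$ is shorter than $\Omega$. Hence $D(v)$ is the distance in $G$ if $v$ is reachable from $s$, and $D(v)=\Omega$ otherwise.

\begin{algorithm}[ht]
\caption{Distances from $s$ using incoming edges}
\label{alg:dist}
\begin{algorithmic}[1]
\STATE $S=\{s\}$, and $\ell(v)=0$ for all $v$
\WHILE{$S\neq V$}
  \STATE $t=$ the node of $V\setminus S$ with the smallest rank
  \STATE $g(t)=0$, $\ g(x)=\infty$ for all $x\ne t$, $\ B=\emptyset$, $\ u=t$
  \REPEAT
    \STATE add $u$ to $B$ \COMMENT{(1) Search backward}
    \STATE $g(x)=\min\{g(x),\,w(x,u)+g(u)\}$ for all $x$ \COMMENT{first read of $u$}
    \STATE $\lambda=\min_{a\in S}\,(\ell(a)+g(a))$
    \STATE $u=$ a minimizer of $\ell+g$ over $V\setminus(S\cup B)$, if this set is nonempty
  \UNTIL{$S\cup B=V$ or $\ell(u)+g(u)>\lambda$}
  \STATE $\ell(u)=\lambda-g(u)$ for all $u\in B$ \COMMENT{(2) Update bounds}
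  \FOR{$u\in B$ in order of nonincreasing $g(u)$}
    \STATE $\mu=\min_{x\in V}\,(\ell(x)+w(x,u))$ \COMMENT{second read of $u$}
    \STATE \textbf{if} $\mu=\ell(u)$ \textbf{then} add $u$ to $S$ \textbf{else} $\ell(u)=\mu$ \COMMENT{(3) Settle or lift}
  \ENDFOR
\ENDWHILE
\STATE \textbf{return} $\ell$
\end{algorithmic}
\end{algorithm}

Call a function $\ell$ \emph{feasible} if $\ell(v)\le\ell(u)+w(u,v)$ whenever $w(u,v)<\infty$. Each $\beta_t$ is feasible by the triangle inequality, and the pointwise maximum of two feasible functions is feasible. A \emph{round} is one iteration of the while loop. We show that the following statements hold between rounds:
\begin{compactitem}
\item[(I1)] $\ell$ is feasible and nonnegative;
\item[(I2)] $s\in S$, and $\ell(a)=D(a)$ for every $a\in S$;
\item[(I3)] $\ell(u)>\beta_a(u)$ for every $u\notin S$ and $a\in S$.
\end{compactitem}
They hold initially, since $\beta_s(u)=-\rho(u,s)<0$ for $u\neq s$. Summing the feasibility inequalities along a shortest path from $s$ shows that (I1) and (I2) imply $\ell\le D$.

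\subsubsection{Search backward: step (1)}

\begin{lemma}
\label{lem:search}
Suppose that (I1)--(I3) hold at the start of the round for $t$, and let
\[
B_t=\{u\notin S:\ \ell(u)\le\beta_t(u)\}.
\]
Step (1) ends with $B=B_t$, with $\lambda=D(t)$, and with $g(u)=\rho(u,t)$ for all $u\in B$.
\end{lemma}

\begin{proof}
Put $\kappa(u)=\ell(u)+\rho(u,t)$. Then $B_t$ consists of the nodes outside $S$ with $\kappa(u)\le D(t)$. It contains $t$ because $\ell(t)\le D(t)$.

We first show that every shortest path from a node $u\in B_t$ to $t$ stays in $B_t$. By feasibility, $\kappa$ does not increase along the path, so it suffices to show that the path avoids $S$. If it passed through $a\in S$, then \eqref{eq:beta} and (I3) would give
\[
\beta_t(u)=D(t)-\rho(a,t)-\rho(u,a)\le D(a)-\rho(u,a)=\beta_a(u)<\ell(u),
\]
contrary to $u\in B_t$.

Every finite value $g(x)$ is the length of a walk from $x$ to $t$. Thus $g(x)\ge\rho(x,t)$ at all times, and (I2) gives
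\[
\lambda\ge\min_{a\in S}\,(D(a)+\rho(a,t))\ge D(t).
\]

We now argue by induction on the reads. Suppose that $t\in B\subseteq B_t$, and that each node $x\in B$ has been read with $g(x)=\rho(x,t)$. This is true after the first read.

Suppose that $B\neq B_t$. Take any $y\in B_t\setminus B$, and let $y'$ be the last node outside $B$ on a shortest path from $y$ to $t$. Then $y'\in B_t\setminus B$. Its successor on the path has been read, so $g(y')=\rho(y',t)$. The next selected node $u$ therefore satisfies
\begin{equation}
\label{eq:select}
\kappa(u)\le\ell(u)+g(u)\le\kappa(y')\le\kappa(y)\le D(t)\le\lambda .
\end{equation}
Hence the search continues and $u\in B_t\setminus B$. Applying \eqref{eq:select} with $y=u$ gives $g(u)=\rho(u,t)$, which completes the induction step.

Suppose that $B=B_t$. Let $a$ be the last node of $S$ on a shortest path from $s$ to $t$, and let $a'$ be its successor. Then $\kappa(a')\le D(a')+\rho(a',t)=D(t)$, so $a'\in B$ and $a'$ has been read. Thus
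\[
\lambda\le\ell(a)+g(a)\le D(a)+w(a,a')+\rho(a',t)=D(t),
\]
and so $\lambda=D(t)$. Every $u\notin S\cup B$ has $\ell(u)+g(u)\ge\kappa(u)>D(t)$, so the search stops.
\end{proof}

\subsubsection{Update bounds, and settle or lift: steps (2) and (3)}

\begin{lemma}
\label{lem:update}
If (I1)--(I3) hold at the start of the round for $t$, then they hold at its end, and $t$ belongs to $S$ at that time.
\end{lemma}

\begin{proof}
Let $S_0$ be the set $S$ at the start of the round. Before step (2), we have $\ell\le\beta_t$ on $B$, $\ell=D\ge\beta_t$ on $S_0$, and $\ell>\beta_t$ elsewhere. By Lemma~\ref{lem:search}, step (2) therefore replaces $\ell$ by $\max(\ell,\beta_t)$, which is feasible.

In step (3), feasibility gives $\mu\ge\ell(u)$, and $\mu$ is finite because $w(s,u)<\infty$. Raising $\ell(u)$ to $\mu$ respects the edges entering $u$ by the definition of $\mu$, and it cannot violate an edge leaving $u$. Hence (I1) is preserved, $\ell$ never decreases, and $\ell\ge\beta_t$ throughout step (3).

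For (I2), we use induction on the order of step (3), which is an order of nondecreasing $\beta_t$. Suppose that $u$ is added to $S$, so that $\mu=\ell(u)=\beta_t(u)$. Let $x$ attain the minimum that defines $\mu$. Since $\beta_t$ is feasible,
\[
\ell(x)=\beta_t(u)-w(x,u)\le\beta_t(x)\le\ell(x).
\]
Thus $\ell(x)=\beta_t(x)$, and $\beta_t(x)<\beta_t(u)$ because weights are positive. The equality shows that $x\in S_0\cup B$. If $x\in B$, then $x$ was processed before $u$ and was not lifted, so it was added to $S$. In both cases $\ell(x)=D(x)$. Hence $\ell(u)=D(x)+w(x,u)\ge D(u)$, and equality follows from $\ell\le D$.

Every node of $B$ that is not added to $S$ is lifted strictly. At the end of the round we therefore have
\begin{equation}
\label{eq:strict}
\ell(u)>\beta_t(u)\qquad\text{for all }u\notin S.
\end{equation}
Since $\ell(t)\le D(t)=\beta_t(t)$, this shows that $t\in S$.

Finally, (I3) persists for $a\in S_0$ because $\ell$ has not decreased. A newly settled node $a$ has $D(a)=\beta_t(a)$. For $u\notin S$, the triangle inequality and \eqref{eq:strict} give
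\[
\beta_a(u)=D(t)-\rho(a,t)-\rho(u,a)\le\beta_t(u)<\ell(u).\qedhere
\]
\end{proof}

It follows that \Cref{alg:dist} stops after at most $n-1$ rounds and returns $D$, for every $\pi$.

\subsubsection{Number of reads}

\begin{lemma}
\label{lem:records}
Let $R_u$ be the number of rounds in which $u\in B$. If $\pi$ is uniformly random, then $\E R_u\le1+\ln n$ for every $u$. Moreover, for every $c>0$,
\[
\Pr\Big[\max_u R_u\ge(c+2)\log_2(n+1)\Big]\le(n+1)^{-c}.
\]
\end{lemma}

\begin{proof}
List the nodes as $t_1,\dots,t_n$ by increasing rank, and fix $u$. If there is a round for $t_j$, then $t_1,\dots,t_{j-1}$ are in $S$ when it starts. If $u\in B$ in that round, then Lemma~\ref{lem:search} and (I3) give
\[
\beta_{t_j}(u)\ge\ell(u)>\beta_{t_i}(u)\qquad\text{for all }i<j,
\]
where $\ell$ is taken at the start of the round.

Order the nodes $t$ by the value $\beta_t(u)$, breaking ties by index. This total order does not depend on $\pi$. Let $Y_j$ indicate that $t_j$ is the largest of $t_1,\dots,t_j$ in this order. We have shown that $R_u\le\sum_jY_j$.

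A permutation corresponds bijectively to the sequence of relative ranks of $t_j$ among $t_1,\dots,t_j$, which ranges over $\prod_j\{1,\dots,j\}$. The $Y_j$ are therefore independent, with $\E Y_j=1/j$. Consequently
\[
\E R_u\le\sum_{j=1}^n\frac1j\le1+\ln n,
\qquad
\E\,2^{R_u}\le\prod_{j=1}^n\Big(1+\frac1j\Big)=n+1 .
\]
Markov's inequality and a union bound over $u$ give the tail bound.
\end{proof}

\subsubsection{Predecessors and loop count}

With positive weights, Dijkstra's algorithm extracts the reachable nodes in lexicographic order of $(D(u),u)$. Indeed, once all closer nodes have been extracted, every node at the next distance has its final label. For a reachable node $v\neq s$, its predecessor is therefore the node $u$ that minimizes $(D(u),u)$ subject to $A_{uv}>0$ and $D(u)+A_{uv}=D(v)$. One read of $v$ finds it, so the array \texttt{prev} takes $O(n)$ further instructions.

\textbf{Specifications of the architecture:} \Cref{alg:dist} uses a fixed number of registers. Each execution of a line takes $O(1)$ instructions, where the loop of step (3) repeatedly selects an unprocessed node of $B$ with the largest $g$. Since $w\le\Omega$, the first read of a round makes $g\le\Omega$, so the initial value $\infty$ can be replaced by $\Omega$. Also $0\le\ell\le D\le\Omega$. The program is thus bounded, and it executes $O(n+\sum_uR_u)$ instructions. This is always $O(n^2)$. Lemmas~\ref{lem:compile} and~\ref{lem:records} complete the proof. \qed

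\subsection{Proof of Theorem~\ref{thm:bfs}}

Run \Cref{alg:dist} to obtain the levels $L_j=\{v:D(v)=j\}$ for $0\le j<n$. We reconstruct the positions in the BFS queue one level at a time, starting with position $1$ for $s$ and stopping at the first empty level or after level $n-1$.

BFS discovers a node $v\in L_j$ from its in-neighbor in $L_{j-1}$ with the smallest position. One read of $v$ therefore determines $\texttt{prev}[v]$. The nodes of $L_j$ enter the queue in order of the position of their predecessor, with ties broken by index. Repeated selection assigns their positions in $O(|L_j|)$ instructions. The total additional cost is $O(n)$, and all positions are at most $n$. Lemma~\ref{lem:compile} gives the network. \qed

\subsection{Proof of Theorem~\ref{thm:dfs}}

\textbf{Implementation overview:} The basic subroutine is a \emph{backward DFS} in a set $U\subseteq V$, that is, a DFS of $G^\top[U]$. It reads the current node and moves to an undiscovered in-neighbor in $U$. If there is none, it finishes the node and returns to its parent. Every move discovers or finishes a node, so the search takes $O(|U|)$ instructions. It can record parents, discovery times and subtree sizes at the same cost. Its parent pointers follow edges of $G$. We use it to compute components and separators, and then assemble the forest.

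\subsubsection{Strongly connected components}

\begin{lemma}
\label{lem:scc}
The strongly connected components of $G[U]$ can be numbered in a topological order with $O(|U|+1)$ instructions.
\end{lemma}

\begin{proof}
We run the algorithm of \citet{tarjan72} on $G^\top[U]$. It performs a DFS and keeps a stack of the discovered nodes that have no component yet. The value $\low(v)$ is the minimum of $\disc(v)$, the values $\low$ of the children of $v$, and the discovery times of the out-neighbors of $v$ in the searched graph that are on the stack. When $v$ finishes with $\low(v)=\disc(v)$, the nodes on the stack discovered no earlier than $v$ are removed and form a strongly connected component. Each component is produced after all other components reachable from it. For $G[U]$, this is a topological order.

Among the discovery times of neighbors, only those earlier than $\disc(v)$ can affect $\low(v)$. The nodes with those times neither enter nor leave the stack while $v$ is active. Hence $\low(v)$ can be computed when $v$ finishes, by one read and two minima over sets. We store the stack as a set, so removing a component takes $O(1)$ instructions.
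\end{proof}

\subsubsection{Separating paths}

The next lemma is a rooted form of the cycle separator theorem of \citet{kao88}. We include a proof to check that incoming edges suffice.

\begin{lemma}
\label{lem:sep}
Let $G[C]$ be strongly connected, and let $r\in C$. With $O(|C|)$ instructions one can find a simple path $P$ in $G[C]$ that starts at $r$, such that every strongly connected component of $G[C\setminus P]$ has at most $|C|/2$ nodes.
\end{lemma}

\begin{proof}
Let $H=G^\top[C]$. Run a DFS of $H$ from any node, and stop when it first finishes a node $z$ whose subtree has more than $|C|/2$ nodes. The subtree of each child of $z$ has at most $|C|/2$ nodes. Let $q_1,\dots,q_j=z$ be the tree path from the root, and let $F$ be the set of nodes finished before $z$. Every edge of $H$ that starts in $F\cup\{z\}$ ends in $F\cup\{q_1,\dots,q_j\}$.

A second backward DFS finds the set $N$ of nodes reachable from $z$ in $H[F\cup\{z\}]$. This set contains the subtree of $z$, and every edge of $H$ that leaves it ends in $\{q_1,\dots,q_{j-1}\}$. Read each node of $N$ to find such an edge $(x,q_i)$ with $i$ as small as possible. Let $Z$ be the simple cycle formed by $q_i,\dots,q_j$, the path from $z$ to $x$ in the second search tree, and this edge. If no edge leaves $N$, let $Z=\{z\}$. In both cases, every edge that leaves $N$ ends in $Z$.

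Suppose that $H[C\setminus Z]$ has a strongly connected component $K$ with more than $|C|/2$ nodes. Then $K$ meets the subtree of $z$ in some node $v$. A path from $v$ that avoids $Z$ cannot leave $N$, so $K\subseteq N\setminus\{z\}\subseteq F$. Let $y$ be the node of $K$ discovered first in the first DFS. By the white-path theorem \citep{clrs}, every node reachable from $y$ through nodes that are undiscovered at time $\disc(y)$ becomes a descendant of $y$. Thus the subtree of $y$ contains $K$, and in particular it contains $v$. As $y\in F$, it is not one of $q_1,\dots,q_j$, so it is a proper descendant of $z$. Then $K$ lies in the subtree of a child of $z$, which is a contradiction.

Finally, run a third backward DFS in $C$, starting from $z$. Follow its parent pointers from $r$ until they first reach $Z$, and then follow $Z$ in the direction of $G$ until all its nodes have been visited. The result is a simple path $P$ of $G[C]$ that starts at $r$ and contains $Z$. Reversal preserves strongly connected components, and deleting further nodes cannot enlarge them, so $P$ has the required property. The cycle and the path are stored as arrays of successors and are built by $O(|C|)$ pointer moves.
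\end{proof}

\subsubsection{Assembling the forest}

\Cref{alg:dfs} maintains an ordered forest on a set of \emph{placed} nodes. It also maintains a list of the strongly connected components of the graph induced by the unplaced nodes, in topological order. The first component $C$ of this list receives no edge from another unplaced node. Replacing $C$ by the components of $G[C\setminus P]$, in topological order, therefore keeps the list correct.

\begin{algorithm}[ht]
\caption{Depth-first forest using incoming edges}
\label{alg:dfs}
\begin{algorithmic}[1]
\STATE place $s$ as the first root, and list the components of $G[V\setminus\{s\}]$ \COMMENT{Lemma~\ref{lem:scc}}
\WHILE{the list is nonempty}
  \STATE remove the first component $C$ from the list
  \IF{some placed node has an edge into $C$}
    \STATE choose such an edge $(u,r)$ with the smallest $\fin(u)$
    \STATE find a separating path $P$ of $C$ from $r$ \COMMENT{Lemma~\ref{lem:sep}}
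    \STATE place $P$ in the forest, with $r$ as the last child of $u$
  \ELSE
    \STATE find a separating path $P$ of $C$ from any $r\in C$
    \STATE place $P$ in the forest as a new last tree with root $r$
  \ENDIF
  \STATE put the components of $G[C\setminus P]$ at the front of the list \COMMENT{Lemma~\ref{lem:scc}}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:forest}
The following holds between iterations. If $G$ has a walk from a placed node $a$ to a placed node $y$ whose interior nodes are all unplaced, then $\disc(y)<\fin(a)$.
\end{lemma}

\begin{proof}
The statement holds when only $s$ is placed. Consider an iteration, and call the nodes placed before it \emph{old}. The iteration preserves the relative order of the discovery and finishing events of the old nodes. The events of $P$ form one block, in which all discoveries precede all finishes. This block is inserted immediately before $\fin(u)$, or at the very end if $P$ is a new tree. Take a walk as in the statement after the iteration.

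If $a$ and $y$ are both old, the claim follows by induction. If both lie on $P$, it follows from the form of the block.

Suppose that $a$ is old and $y\in P$. All nodes of the walk after $a$ were unplaced before the iteration. No edge enters $C$ from another such node, so they all lie in $C$. Thus $a$ has an edge into $C$, and the choice of $u$ gives $\fin(a)\ge\fin(u)>\disc(y)$.

Suppose that $a\in P$ and $y$ is old. If $P$ is a new tree, its block comes last and the claim holds. Otherwise, prefix the walk with the edge $(u,r)$ and the part of $P$ from $r$ to $a$. This gives a walk from $u$ to $y$ whose interior was unplaced before the iteration. By induction, $\disc(y)<\fin(u)$. The block is inserted immediately before $\fin(u)$, so it comes after $\disc(y)$, and hence $\disc(y)<\fin(a)$.
\end{proof}

Every iteration places at least one node. When all nodes are placed, Lemma~\ref{lem:forest} applied to single edges gives the condition of Definition~\ref{def:dfs}.

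\textbf{Specifications of the architecture:} The forest is stored in three registers for the parents, $\disc$ and $\fin$. To add a last child $v$ to a node $u$, set $\theta=\fin(u)$, add $2$ to all times that are at least $\theta$, and set $\disc(v)=\theta$ and $\fin(v)=\theta+1$. A new root receives the next two unused times. Both operations take $O(1)$ instructions, and $P$ is added one node at a time.

The list is stored as one key per node. If $j$ components have been created so far and $i$ new ones are put in front, they receive the keys $j+i,\dots,j+1$ in topological order. The first component is then the set of unplaced nodes with the largest key. Every component that is created is later processed and places a node, so the keys are at most $n$. All times are at most $2n$, and the program is bounded.

The edge $(u,r)$ is found by reading each node of $C$ once. By Lemmas~\ref{lem:scc} and~\ref{lem:sep}, an iteration thus takes $O(|C|)$ instructions. Whenever the component of a node is processed, the node is either placed or moved to a component of at most half the size. Each node therefore lies in at most $1+\log_2n$ processed components, and the total cost is $O(n\log n)$. One more application of Lemma~\ref{lem:scc}, with $U=V$, gives the strongly connected components of $G$. Lemma~\ref{lem:compile} completes the proof. \qed

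\subsection{Proof of Corollary~\ref{cor:ram}}

Let $G$ be the reverse of the given graph, and let $s$ be the target. The given lists are then the columns of $A$. One scan of the lists finds the largest weight, and we take $\Omega$ to be $n$ times the larger of that weight and $1$; integrality is not needed here. Run \Cref{alg:dist} with a uniformly random $\pi$. Use the weights of $G$, an added edge of weight $\Omega$ from $s$ to each node $v\ne s$ with $A_{sv}=0$, and $w=\infty$ on all other pairs. As before, $D(v)=\Omega$ exactly for the unreachable nodes.

A read of $u$ scans one list, of length $\deg(u)$. Keep the nodes outside $S\cup B$ with finite $g$ in a Fibonacci heap with keys $\ell+g$. Insertions and key decreases take $O(1)$ amortized time, and extractions take $O(\log n)$ \citep{ft87}. The search stops if the heap is empty. Update $\lambda$ whenever $g$ decreases at a node of $S$. Sort $B$ for step (3), and after the round reset only the entries of $g$ that were changed. A round then takes time $O(\sum_{u\in B}(\deg(u)+\log n))$, and all data structures have size $O(n)$. The list of $u$ is scanned $1+2R_u$ times in total. Lemma~\ref{lem:records} gives both expectation bounds. \qed

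\subsection{Proof of Theorem~\ref{thm:lower}}

Let $a\in\R^{n-1}$ list the entries $A_{sv}$ of a star, for $v\neq s$. By \eqref{eq:head}, a graph head returns $\tilde AY$, where $Y\in\R^{(n+1)\times d}$ is determined by the current state. This product is zero outside row $s$, and row $s$ consists of $d$ linear functionals of $a$. Nothing else in the network depends on $a$.

(i) Fix $a\in(1,2)^{n-1}$, and suppose that the network halts on $a$ after $T$ loops with $Tkd<n-1$. The functionals evaluated in this run have a common nonzero null vector $\xi$. For small $\varepsilon>0$, the vector $a'=a+\varepsilon\xi$ also lies in $(1,2)^{n-1}$. By induction on the layers, the runs on $a$ and $a'$ have the same states, since equal states produce equal functionals and these take equal values on $a$ and $a'$. The two runs return the same output. But the distances from $s$ are $a$ in one graph and $a'$ in the other, which is a contradiction.

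(ii) Suppose that the network halts within $T$ loops on all unweighted stars. Its runs form a decision tree of depth at most $Tkd$, in which every node has at most $2^p$ children. It therefore has at most $2^{Tkdp}$ different outputs. In the BFS output and in any depth-first forest of a star, the children of $s$ are exactly its out-neighbors. The $2^{n-1}$ unweighted stars thus require different outputs, and $Tkdp\ge n-1$. \qed

\end{document}
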